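# Anonymous Prices for Graphical Valuations: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Markets with graphical valuations can be cleared by bidder-specific prices for items and pairs of items. We determine how complex prices must become when all bidders face the same prices. Consider $N$ items and polynomially many bidders whose graphical valuations exhibit only complementarities. Item prices then certify the optimal welfare within a factor of two, while unrestricted anonymous prices clear the market. We show that for every $\varepsilon>0$ there is $\kappa>0$ such that the worst-case factor remains at least $2-\varepsilon$ for anonymous polynomial prices of degree $\kappa\sqrt N$, or with $\exp(\kappa\sqrt N)$ terms. The same holds for every anonymous pricing rule that is fixed in advance and is linear in at most $\exp(\kappa N^{1/4})$ parameters. Conversely, degree $O(\sqrt N\log N)$ suffices to clear these markets to any fixed accuracy. If substitutabilities are also present, this degree approximately matches the best anonymous prices. Finally, for valuations with nonnegative weights on sets of at most $r$ items, the degree of bidder-specific prices needed for a fixed accuracy is $\Theta(\sqrt{r\log r})$.

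## 1 Introduction

An iterative auction typically stops when its prices clear the market: every bidder receives a bundle she demands, and the allocation maximizes the auctioneer's revenue. Whether this can happen depends on the pricing rule. One price per item is often too little, and one price per bundle is too much to quote.

Candogan, Ozdaglar and Parrilo (2014) found a middle ground for graphical valuations, in which the value of a bundle is a sum of weights of items and pairs of items. They showed that prices of the same form clear the market, and built an efficient auction on them. Their prices, however, depend on the identity of the bidder, which may be unacceptable in practice. They asked what anonymous prices can achieve.

It is now known that anonymous prices for pairs may fail to clear a market exactly. This leaves the main design question open. Discounts on triples or somewhat larger sets might suffice, at least approximately, or some entirely different compact rule might work.

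The question is sharpest when all weights are nonnegative. Any prices give an upper bound on the optimal welfare, and they clear the market when this bound is exact. For nonnegative weights, item prices give a bound within a factor of two, and unrestricted anonymous prices give an exact one. We ask where the transition occurs.

Our first result is that compact anonymous rules do not improve on item prices in the worst case. The factor stays above $2-\varepsilon$ unless the prices contain $\exp(\Omega(\sqrt N))$ discounts or markups, each on a set of $\Omega(\sqrt N)$ items. Changing the language does not remove the obstacle. Every anonymous rule that is fixed in advance and linear in its parameters needs $\exp(\Omega(N^{1/4}))$ parameters to beat $2-\varepsilon$. The markets have polynomially many bidders, with an exponent that depends on $\varepsilon$. No complexity assumption is used. By comparison, $O(N^2)$ parameters per bidder clear these markets exactly.

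Our second result shows that the degree bound is tight up to a logarithmic factor. With polynomially many bidders, anonymous prices of degree $O(\sqrt N\log N)$ come within any fixed accuracy of the best anonymous prices. This holds for all monotone graphical valuations, including those with substitutabilities. For nonnegative weights, it gives approximate market clearing.

Our third result concerns complementarities among up to $r$ items, for which Candogan et al. (2014) use bidder-specific prices of degree $r$. For nonnegative weights and fixed accuracy, we show that degree $\Theta(\sqrt{r\log r})$ is necessary and sufficient. Degree $o(\sqrt r)$ is asymptotically no better than item pricing in the worst case.

**Outline:** Section 2 presents the model. Section 3 gives the lower and upper bounds for anonymous prices. Section 4 treats larger complementarities, and Section 5 concludes. Proofs are in the appendix.

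**Related literature:** Bikhchandani and Ostroy (2002) characterized pricing equilibria by linear programming. The existence of anonymous bundle prices for superadditive valuations is classical (see Parkes, 2006). Lahaie (2011) and Abernethy et al. (2016) designed iterative auctions with polynomial prices and, more generally, prices linear in features of the bundle. The latter paper bounds convergence rates and leaves market clearing for restricted valuation classes to separate study. The exponential lower bounds of Nisan and Segal (2006) come from communication complexity. That approach cannot give our bounds, because our markets have polynomial descriptions.

The closest work is Candogan et al. (2018). They show that anonymous graphical prices can clear markets that item prices cannot, but that the two rules are equivalent on series-parallel graphs. Roughgarden and Talgam-Cohen (2015) derive nonexistence results for pricing equilibria from complexity assumptions. Our lower bounds are unconditional, allow approximation, and cover all linear anonymous rules up to the stated dimension. Brandenburg et al. (2021) prove that anonymous graphical prices on the complete graph always support a weaker equilibrium, in which the auctioneer need not maximize revenue. We keep that requirement, since it is what makes prices certify efficiency. The factor of two for item prices follows from Abraham et al. (2012).

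We borrow several techniques. The use of Markov's polynomial inequality follows Nisan and Szegedy (1994). The passage from degree to dimension adapts the methods of Razborov (2003) and Sherstov (2011). Our random partitions resemble the partition systems of Feige (1998). Constructing polynomials from quantum query algorithms rests on Beals et al. (2001); see also de Wolf (2008). Our packing step uses the dichotomy behind the sunflower lemma (Erdős and Rado, 1960). Projective planes are the classical extremal examples for fractional packing (Füredi, 1981).

## 2 Model and Preliminaries

There is a set $\mathcal N$ of $N$ items and a set $\mathcal M$ of $M$ bidders. Bidder $m$ has a valuation $v^m:2^{\mathcal N}\to\mathbb R_+$. A feasible allocation gives the bidders disjoint bundles $S^m$, and its welfare is $\sum_m v^m(S^m)$. We denote the maximum welfare by $W^*$. For a vector $c$ indexed by items, we write $c(S)=\sum_{i\in S}c_i$.

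**Assumption 2.1.** Valuations are monotone, $v^m(\emptyset)=0$, and $W^*>0$.

**Definition 2.1 (Graphical valuations).** A valuation is *graphical* if
$$v(S)=\sum_{i\in S}w_i+\sum_{\{i,j\}\subseteq S}w_{ij}.$$
It is *positive* if all weights are nonnegative. More generally, a *positive valuation of rank $r$* has the form $v(S)=\sum_{B\subseteq S}w_B$, with $w_B\ge0$ and $1\le |B|\le r$.

A price function $p:2^{\mathcal N}\to\mathbb R$ satisfies $p(\emptyset)=0$. It has a unique expansion $p(S)=\sum_{\emptyset\ne B\subseteq S}p_B$, which is a polynomial in the indicator vector of $S$. A nonzero $p_B$ is a *term* of *order* $|B|$. It is a markup or discount for buying all of $B$. The *degree* is the largest order of a term, so item prices have degree at most one and graphical prices degree at most two.

**Definition 2.2 (Anonymous pricing).** Prices $p=\{p^m\}$ are *anonymous* if $p^m$ does not depend on $m$. A *linear anonymous pricing rule* is a vector space $\mathcal P$ of price functions, from which the auctioneer chooses a common price function.

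The bidders' maximum surpluses and the auctioneer's maximum revenue are
$$\pi^m(p)=\max_S\,\big(v^m(S)-p^m(S)\big),\qquad \pi^s(p)=\max_{\{S^m\}\text{ feasible}}\sum_m p^m(S^m).$$
All are nonnegative. Let
$$U(p)=\pi^s(p)+\sum_m\pi^m(p).$$
Minimizing $U$ over $\mathcal P$ is the dual of the linear programming relaxation of the efficient allocation problem associated with $\mathcal P$.

At a feasible allocation, a bidder's *regret* is $\pi^m(p)$ minus her surplus. The auctioneer's regret is $\pi^s(p)$ minus her revenue. The regrets sum to $U(p)-\sum_m v^m(S^m)$, so $U(p)\ge W^*$.

**Definition 2.3 (Approximate pricing equilibrium).** Prices and a feasible allocation form an *$\varepsilon$-pricing equilibrium* if the total regret is at most $\varepsilon W^*$.

For $\varepsilon=0$ this is the pricing equilibrium of Candogan et al. (2014). Prices $p$ belong to an $\varepsilon$-pricing equilibrium exactly when $U(p)\le(1+\varepsilon)W^*$. The allocation then has welfare at least $(1-\varepsilon)W^*$.

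We use the following result of Abraham et al. (2012), stated in dual form.

**Lemma 2.1.** *For positive valuations of rank $r$, there are $c_i\ge0$ and $a^m_{B,i}\ge0$ such that, for all $m$, $B$ and $i$,*
$$\sum_{i\in B}a^m_{B,i}=w^m_B,\qquad \sum_{B\ni i}a^m_{B,i}\le c_i,\qquad c(\mathcal N)\le rW^*.$$

In particular $v^m(S)\le c(S)$, so the item prices $c$ have $U(c)\le rW^*$. Positive valuations are also superadditive, so the anonymous price function $p^*=\max_m v^m$ has $U(p^*)=W^*$. For positive graphical valuations, the relevant range of $U/W^*$ is therefore $[1,2]$.

## 3 Anonymous Prices for Graphical Valuations

We first show that compact anonymous rules remain at the top of this range. We then show that degree slightly above $\sqrt N$ approaches the bottom.

### 3.1 Limits of Compact Pricing Rules

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are constants $\kappa>0$ and $h$ such that the following hold for all sufficiently large $N$.*

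*(i) There is a market with $N$ items, at most $N^h$ bidders and positive graphical valuations in which $U(p)\ge(2-\varepsilon)W^*$ for every anonymous $p$ that has at most $\exp(\kappa\sqrt N)$ terms of order greater than $\kappa\sqrt N$.*

*(ii) For every linear anonymous pricing rule $\mathcal P$ on $N$ items with $\dim\mathcal P\le\exp(\kappa N^{1/4})$, there is a market with at most $N^h$ bidders and positive graphical valuations in which $U(p)\ge(2-\varepsilon)W^*$ for all $p\in\mathcal P$.*

At such prices, every allocation has total regret at least $(1-\varepsilon)W^*$. No price update rule can therefore bring the market close to clearing. In part (i), the auctioneer may choose the terms after seeing the valuations. In part (ii), the rule is fixed first but its features are arbitrary.

The obstruction arises when many bidders want a common set of items, each together with a different additional block. Only one of them can be served. The price of the common set plus $j$ blocks should thus be nearly constant for $j\ge1$. A polynomial of low degree that stays under control on large bundles is instead nearly linear for small $j$. The auctioneer can then collect almost as much as if the conflict did not exist. The following market repeats this effect at many levels.

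**The base market.** Fix $\eta$ such that $1/\eta\ge100$ is an integer. Let $h=\eta^{-2}$ and $G=\eta^{-3}$. Let $J$ be a multiple of $Gh$, and let $t$ be an integer to be chosen. The items form disjoint levels $V_1,\dots,V_h$ of size $tJ$ each.

Take a complete $G$-ary tree of depth $h$. Each node $u$ at depth $\ell-1$ carries a partition $\Pi_u$ of $V_\ell$ into $J$ labeled *blocks* of size $t$. These blocks are divided into $G$ *groups* of $J/G$ blocks, one group for each child of $u$.

There is one bidder for each root-to-leaf path $u_0,\dots,u_h$ and each choice of blocks $P_1,\dots,P_h$ with $P_\ell$ in the group of $u_\ell$. Hence $M=J^h$. The bidder puts weight $1/\big(\binom h2t^2\big)$ on every pair of items from two different blocks of hers. All other weights are zero.

Write $T^m=P_1\cup\dots\cup P_h$. Then $v^m(T^m)=1$, and each item belongs to a fraction $1/J$ of the sets $T^m$. A fractional allocation therefore attains welfare $J$. Feasible allocations attain only about half of this.

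**Lemma 3.1.** *There is $t$, depending only on $\eta$, such that for every $J$ the partitions can be chosen to give $W^*\le(\frac12+8\eta)J$.*

The next lemma says that polynomials of low degree cannot detect this loss. Set
$$Q=\frac J{Gh},\qquad d=\left\lfloor\sqrt{\frac{\eta Q}{12h}}\right\rfloor .$$

**Lemma 3.2.** *Let $J$ be sufficiently large. Let $q$ be a polynomial of degree at most $d$ on the bundles of the base market, possibly with a constant term. Suppose that $q\ge-1/J$ everywhere and $\frac1M\sum_m q(T^m)\ge1-5\eta$. Then some list of at most $J$ pairwise disjoint, possibly empty, bundles has total $q$-value at least $(1-8\eta)J$.*

Both parts of Theorem 3.1 reduce to this lemma. For (i), we discard a few items to eliminate the terms of high order. For (ii), we hide each item among worthless copies. Averaging over the hiding places turns any rule of low dimension into an approximate polynomial of low degree.

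### 3.2 Existence of Approximate Pricing Equilibria

We now allow edge weights of both signs.

**Theorem 3.2.** *Assume that bidders have monotone graphical valuations, and let $\varepsilon\in(0,1/2)$. For every anonymous price function $p^*$ there is an anonymous price function $p$ of degree*
$$O\big(\varepsilon^{-6}\sqrt N\,\log(NM/\varepsilon)\big)$$
*with $U(p)\le U(p^*)+\varepsilon W^*$. In particular, positive graphical valuations always admit an $\varepsilon$-pricing equilibrium with anonymous prices of this degree.*

Write $\pi^m=\pi^m(p^*)$. The price of $S$ should be at least $\max_m(v^m(S)-\pi^m)$. We allow it to be larger when the excess can be realized by adding a random set of items in which each item appears rarely. Such additions seldom conflict across the bundles of an allocation.

We define the price as the expected output of a quantum algorithm that knows the market and queries which items belong to $S$. An algorithm with few queries yields a polynomial of low degree. The algorithm serves only to define that polynomial.

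Scale the valuations so that $W^*=N$. In the appendix we derive from Lemma 2.1 numbers $c_i\ge1$ with $c(\mathcal N)\le5N$, and nonnegative matrices $A^m,\bar A^m$, such that
$$v^m(S)=\sum_{i,j\in S}\big(A^m_{ij}-\bar A^m_{ij}\big).\tag{1}$$
Row $i$ of either matrix sums to at most $c_i$, and $\bar A^m$ is symmetric. In this subsection and its proofs, let
$$\eta=\varepsilon/300,\qquad \xi=\eta^3/40,\qquad K=\lceil\log_2(20N)\rceil,\qquad \Lambda=C\xi^{-2}\log(NM/\eta),$$
where $C$ is a large absolute constant.

**Table 1: A procedure for pricing a bundle $S$.**

> **S1 (Scale):** Find $\sigma$ with $c(S)\le\sigma\le2c(S)$. If $\sigma\notin[1,10N]$, return $0$.
>
> **S2 (Sample):** Draw independent sets $R,R'$, each containing item $i$ independently with probability $\rho_i=\min\{1,\Lambda c_i/\sqrt\sigma\}$. Find $S\cap R$ and $S\cap R'$. Set
> $$\hat\alpha^m_j=\sum_{i\in S\cap R}A^m_{ij}/\rho_i,\qquad \hat\beta^m_j=\sum_{i\in S\cap R}\bar A^m_{ij}/\rho_i .$$
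> Call $j$ *critical* for $m$ if $\hat\alpha^m_j>\sqrt\sigma$. In that case $m$ holds the *token* $(j,\lceil\log_2\hat\alpha^m_j\rceil)$, whose weight for her is $\hat\alpha^m_j$. Several bidders may hold the same token. Declare all tokens open. Set $\theta=\eta\sigma\lceil3/\eta\rceil$ and
> $$y^m=\sum_{j\in S\cap R'}\frac{\hat\alpha^m_j\mathbf 1[j\text{ not critical for }m]-\hat\beta^m_j}{\rho_j}+\sum_{j\text{ critical for }m}\hat\alpha^m_j-\pi^m .$$
>
> **S3 (Decrease):** Call $m$ a *candidate* if $y^m\ge\theta$. While $\theta>0$ and there is no candidate, decrease $\theta$ by $\eta\sigma$. If $\theta=0$, return $0$.
>
> **S4 (Pack):** Set $Z=\emptyset$ and attempt the following $g=\lceil KN/(\eta\sigma)\rceil$ times. Choose a candidate $m$ whose tokens in $Z$ have total weight at most $\eta\sigma$. Record $(m,X)$, where $X$ consists of the items of her open tokens outside $Z$, and add those tokens to $Z$. If all $g$ attempts succeed, return $\theta$. At the first failure, go to S5.
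>
> **S5 (Inspect):** Sample each token $(j,k)\in Z$ independently with probability $\min\{1,\Lambda2^k/\sigma\}$. Find which sampled tokens have $j\in S$. For each bidder, estimate by inverse-probability weighting the weight of her tokens in $Z$ with $j\in S$. Cap this estimate at the weight of all her tokens in $Z$, and substitute it for that weight in $y^m$. Close the tokens in $Z$ and go to S3.

Step S2 estimates the contribution of items that are individually unimportant, and optimistically counts all critical items as present. Step S4 checks whether this optimism can be justified by many different sets of items. If it cannot, every candidate relies substantially on the small pool $Z$, which Step S5 examines.

**Lemma 3.3.** *The procedure can be implemented with $O(\Lambda\sqrt N)$ quantum queries. Its output $\theta$ lies in $[0,40N]$ and is $0$ for $S=\emptyset$. For $S\ne\emptyset$, with probability at least $1-\eta/(40N)$ both of the following hold.*

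*(i) $\theta\ge v^m(S)-\pi^m-4\eta c(S)$ for every bidder $m$.*

*(ii) If $\theta>0$, there is a distribution over pairs $(m,X)$ such that $\Pr[j\in X]\le2\eta c(S)/N$ for every item $j$, and every pair in its support satisfies $\theta\le v^m(S\cup X)-\pi^m+4\eta c(S)$.*

Part (i) controls the bidders' surpluses, and part (ii) controls the auctioneer's revenue.

## 4 Bidder-Specific Prices for Additively Decomposable Valuations

Positive valuations of rank $r$ are additively decomposable in the sense of Candogan et al. (2014), so bidder-specific prices of degree $r$ clear the market. We now quantify the loss from a smaller degree.

Let $\Gamma(r,d)$ be the supremum, over markets with positive valuations of rank $r$, of the smallest ratio $U(p)/W^*$ attainable by bidder-specific prices of degree at most $d$. Let $\delta(r,d)$ be the least $\delta$ for which some polynomial of degree at most $d$ on $\{0,1\}^r$ equals $1$ at the all-ones point and lies in $[0,\delta]$ elsewhere.

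**Theorem 4.1.** *Let $r\ge2$ and $d\ge1$.*

*(i) $\Gamma(r,d)\le1+(r-1)\,\delta(r-1,d-1)$.*

*(ii) If $r-1$ is a prime power, then $\Gamma(r,d)\ge1+(r-1)\,\delta(r,d)$.*

*(iii) As $r\to\infty$, we have $\Gamma(r,d)=(1-o(1))r$ whenever $d=o(\sqrt r)$. For fixed $\varepsilon>0$, the least $d$ with $\Gamma(r,d)\le1+\varepsilon$ is $\Theta(\sqrt{r\log r})$.*

Approximate clearing is thus possible with prices of much lower degree than the valuations, for any numbers of items and bidders. On the other hand, graphical prices offer no asymptotic improvement over item prices against large complementarities.

## 5 Conclusions

For positive graphical valuations with polynomially many bidders, anonymity raises the degree needed for approximate market clearing from two to about $\sqrt N$. Well below that degree, additional terms do not improve the worst-case factor of item prices. Within linear pricing rules, the bidder-specific prices of Candogan et al. (2014) therefore have no compact anonymous substitute. Two questions remain.

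**Dimension of linear rules:** For fixed accuracy and polynomially many bidders, our bounds on the required dimension are $\exp(\Omega(N^{1/4}))$ and $\exp(O(\sqrt N\log^2N))$. We do not determine the correct exponent.

**Nonlinear rules and auction formats:** Our upper bounds establish the existence of prices and do not address bidding incentives. The price function $\max_m v^m$ has a short description but is nonlinear in its parameters. Our lower bounds suggest looking among such rules for anonymous auction formats.

## References

Abernethy, J., S. Lahaie, M. Telgarsky (2016). Rate of price discovery in iterative combinatorial auctions. *ACM EC*. arXiv:1511.06017.

Abraham, I., M. Babaioff, S. Dughmi, T. Roughgarden (2012). Combinatorial auctions with restricted complements. *ACM EC*. arXiv:1205.4104.

Beals, R., H. Buhrman, R. Cleve, M. Mosca, R. de Wolf (2001). Quantum lower bounds by polynomials. *J. ACM* 48(4).

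Bikhchandani, S., J. Ostroy (2002). The package assignment model. *J. Economic Theory* 107(2).

Brandenburg, M.-C., C. Haase, N. M. Tran (2021). Competitive equilibrium always exists for combinatorial auctions with graphical pricing schemes. arXiv:2107.08813.

Brassard, G., P. Høyer, M. Mosca, A. Tapp (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305.

Buhrman, H., R. Cleve, R. de Wolf, C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.

Candogan, O., A. Ozdaglar, P. Parrilo (2014). Iterative auction design for graphical valuations, Part II: General graphs. Manuscript.

Candogan, O., A. Ozdaglar, P. Parrilo (2018). Pricing equilibria and graphical valuations. *ACM Trans. Economics and Computation* 6(1).

de Graaf, M., R. de Wolf (2002). On quantum versions of the Yao principle. *STACS*.

de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816.

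Erdős, P., R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4).

Füredi, Z. (1981). Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica* 1.

Lahaie, S. (2011). A kernel-based iterative combinatorial auction. *AAAI*.

Nisan, N., I. Segal (2006). The communication requirements of efficient allocations and supporting prices. *J. Economic Theory* 129(1).

Nisan, N., M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4(4).

Parkes, D. (2006). Iterative combinatorial auctions. In *Combinatorial Auctions*, MIT Press.

Razborov, A. (2003). Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics* 67(1).

Roughgarden, T., I. Talgam-Cohen (2015). Why prices need algorithms. *ACM EC*.

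Sherstov, A. (2011). The pattern matrix method. *SIAM J. Computing* 40(6).

## A Proofs

**Proof of Lemma 2.1.** Consider maximizing $\sum_{m,B}w^m_Bz^m_B$ over $x,z\ge0$, subject to $z^m_B\le x^m_i$ for $i\in B$ and $\sum_mx^m_i\le1$. The proof of Theorem 4.1 in Abraham et al. (2012) shows that the optimum is at most $rW^*$. Let $a$ and $c$ be optimal dual variables for the two families of constraints. They satisfy the claim, except that $\sum_{i\in B}a^m_{B,i}$ may exceed $w^m_B$. Decrease $a$ to obtain equality. $\square$

**Proof of Lemma 3.1.** We choose the partitions, bound the number of items that a set of bidders can cover, and then bound welfare.

*Step 1: The partitions.* We require the following property at every level $\ell$. If a fraction $y_u$ of the blocks of $\Pi_u$ is selected for each node $u$ at depth $\ell-1$, then the selected blocks cover at most a fraction
$$1-\prod_u(1-y_u)+\eta\tag{2}$$
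of $V_\ell$.

Choose the partitions independently and uniformly. Each level has at most $L=G^{h-1}$ of them. Fix a level and the labels of the selected blocks, and reveal the partitions one at a time. If $Y$ is the uncovered set before $\Pi_u$ is revealed, the number left uncovered afterwards is hypergeometric with mean $(1-y_u)|Y|$. By Hoeffding's inequality, it falls more than $\eta tJ/L$ below its mean with probability at most $\exp(-2\eta^2tJ/L^2)$. If this never happens, (2) holds.

There are at most $2^{LJ}$ selections per level. With $t=2L^3/\eta^2$, the total failure probability is at most $hL\,2^{LJ}e^{-4LJ}<1$.

*Step 2: Coverage.* Take any set of $sJ$ bidders. We claim that their sets $T^m$ cover at most a fraction
$$1-e^{-s}+4\eta\tag{3}$$
of all items. This is immediate for $s>1/\eta$, so assume $s\le1/\eta$.

Call a node *heavy* if the paths of more than $\eta J$ of these bidders pass through it, and *light* otherwise. At level $\ell$, divide the bidders into three classes.

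- *The node $u_{\ell-1}$ is light.* These bidders select fractions $y_u\le\eta$ with $\sum_uy_u\le s$. Hence $\prod_u(1-y_u)\ge e^{-s/(1-\eta)}\ge e^{-s}-\eta$. By (2), they cover at most a fraction $1-e^{-s}+2\eta$ of $V_\ell$.
- *The node $u_\ell$ is heavy.* There are at most $s/\eta$ heavy nodes at depth $\ell$, and each group covers a fraction $1/G$ of $V_\ell$. These bidders cover at most a fraction $s/(\eta G)\le\eta$.
- *The node $u_{\ell-1}$ is heavy and $u_\ell$ is light.* Descendants of light nodes are light, so a bidder is in this class for at most one $\ell$. Over all levels, such blocks cover at most $sJt$ items, a fraction $s/h\le\eta$ of the total.

Adding these bounds proves (3).

*Step 3: Welfare.* Fix a feasible allocation, and let $\lambda^m=|S^m\cap T^m|/(ht)$. The value $v^m(S^m)$ is the average, over pairs of her blocks, of the product of the fractions that bidder $m$ receives. The mean of these $h$ fractions is $\lambda^m$, so Maclaurin's inequality gives $v^m(S^m)\le(\lambda^m)^2$.

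For $x\in(0,1)$, apply (3) to the bidders with $\lambda^m>x$. Their bundles are disjoint, so
$$\sum_m(\lambda^m-x)_+\le J\max_{s\ge0}\big(1-e^{-s}+4\eta-xs\big)=J(1-x+x\ln x+4\eta).$$
Finally, $\lambda^2=2\int_0^1(\lambda-x)_+\,dx$ for $\lambda\in[0,1]$. Integration bounds the welfare by $(\frac12+8\eta)J$. $\square$

**Proof of Lemma 3.2.** Let $\rho$ be the largest total $q$-value of a list of at most $J$ pairwise disjoint bundles. We may assume $\rho\le J$.

*Step 1: One polynomial per level.* Choose a bidder uniformly, with path $u_0,\dots,u_h$ and blocks $P_1,\dots,P_h$. Let $e_\ell=\mathbb E\,q(P_1\cup\dots\cup P_\ell)$. Then $e_0=q(\emptyset)$ and $e_h\ge1-5\eta$.

Form $Z_\ell(z)$ by including, independently with probability $z$, each block of $\Pi_{u_{\ell-1}}$ outside the group of $u_\ell$. Define
$$g_\ell(z)=\mathbb E\,q\big(P_1\cup\dots\cup P_{\ell-1}\cup Z_\ell(z)\big),\qquad \varphi_\ell(z)=\frac{g_\ell(z)-g_\ell(0)}z .$$
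A monomial of $q$ meets at most $d$ blocks of a partition, so both are polynomials of degree at most $d$.

Condition on $u_{\ell-1}$ and $P_1,\dots,P_{\ell-1}$. The block $P_\ell$ is then uniform in $\Pi_{u_{\ell-1}}$, and each block is outside the group of $u_\ell$ with probability $1-1/G$. Therefore
$$\varphi_\ell(0)=g_\ell'(0)=(J-J/G)(e_\ell-e_{\ell-1}).\tag{4}$$

*Step 2: Disjoint bundles.* Let $Q_\ell\in\{0,\dots,Q\}$ and $z_\ell\in[0,1]$ satisfy $Q_\ell z_\ell\le1$. Let $b\in\{0,\dots,J-J/G\}$. We claim that
$$b\,e_0+\sum_\ell Q_\ell\,g_\ell(z_\ell)\le\rho.\tag{5}$$

Choose a uniform root-to-leaf path. Create $Q_\ell$ bundles of type $\ell$ for each $\ell$, at most $hQ=J/G$ in total. Fill them independently at each level $k$ as follows.

- Give distinct, uniformly random blocks from the group of $u_k$ to the bundles of type greater than $k$.
- Treat the blocks of $\Pi_{u_{k-1}}$ outside that group independently. Assign each to at most one bundle of type $k$, with probability $z_k$ for each such bundle.

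The bundles are disjoint, and one of type $\ell$ has expected $q$-value $g_\ell(z_\ell)$. Adding $b$ empty bundles proves (5).

*Step 3: Near-linearity.* By (5), $g_\ell(0)\le J/Q$. For $z\in[1/Q,1]$, taking $Q_\ell=\lfloor1/z\rfloor$ gives $g_\ell(z)\le2zJ$. Since $g_\ell\ge-1/J$, it follows that $|\varphi_\ell|\le3J$ on $[1/Q,1]$.

Let $H=\max_{[0,1]}|\varphi_\ell|$. Markov's polynomial inequality gives $|\varphi_\ell'|\le2d^2H$ on $[0,1]$. Thus $H\le3J+2d^2H/Q$, which implies $H\le6J$. Hence
$$\varphi_\ell(1/Q)\ge\varphi_\ell(0)-12d^2J/Q\ge\varphi_\ell(0)-\eta J/h .$$

Apply (5) with $Q_\ell=Q$, $z_\ell=1/Q$ and $b=J-J/G$. We have $Qg_\ell(1/Q)=\varphi_\ell(1/Q)+Qg_\ell(0)\ge\varphi_\ell(1/Q)-Q/J$. The terms in (4) telescope, and we obtain
$$\rho\ge(J-J/G)e_h-\eta J-1\ge(1-7\eta)J-1\ge(1-8\eta)J .\qquad\square$$

**Proof of Theorem 3.1.** Choose $\eta$ with $(1-9\eta)/(\frac12+8\eta)\ge2-\varepsilon$. By Lemma 3.1, it suffices to prove $U(p)\ge(1-9\eta)J$ in each part. Let $N_0=htJ$ be the number of items in the base market. Items not used by a construction below are worthless to all bidders, and we restrict prices to bundles without them.

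*(i)* Take the largest admissible $J$ with $N_0\le N$. Then $d=\Theta(\sqrt N)$, with constants depending on $\eta$. It therefore suffices to consider $p$ with at most $e^{\eta d}/4$ terms of order greater than $d$. We may assume $U(p)\le J$. The average of the surpluses $\pi^m(p)$ is then at most $J/M\le1/J$.

Let $\Delta$ contain each item independently with probability $\eta$. A term of order greater than $d$ avoids $\Delta$ with probability at most $e^{-\eta d}$. Also, $|\Delta|>2\eta N_0$ with probability at most $1/2$. So some $\Delta$ of size at most $2\eta N_0$ meets all these terms. Then $q(S)=p(S\setminus\Delta)$ has degree at most $d$.

For every bidder, $q(S)\ge v^m(S\setminus\Delta)-\pi^m(p)$. Using the bidder with the smallest surplus gives $q\ge-1/J$. Each item of $T^m$ is incident to edges of total weight $2/(ht)$, and each item lies in a fraction $1/J$ of the sets $T^m$. Hence
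$$\frac1M\sum_mq(T^m)\ge1-\frac{2|\Delta|}{N_0}-\frac1J\ge1-5\eta .$$
Since $J\le M$, Lemma 3.2 gives $\pi^s(p)\ge(1-8\eta)J$.

*(ii)* Put $k=J+1$, and take the largest admissible $J$ with $kN_0\le N$. Then $d=\Theta(N^{1/4})$, so it suffices to consider $\dim\mathcal P\le e^{\eta d}$.

Regard $kN_0$ items as $k$ copies of each base item. For $x\in\{1,\dots,k\}^{N_0}$, let market $x$ be the base market in which copy $x_i$ plays the role of item $i$. The other copies are worthless. Suppose, for a contradiction, that every market $x$ has prices $p_x\in\mathcal P$ with $U(p_x)<(1-9\eta)J$. Then $|p_x|\le J$ on all bundles. Denote by $\bar\pi^m$ and $\bar\pi^s$ the surpluses and maximum revenue averaged over $x$. The mean of the $\bar\pi^m$ is at most $J/M\le J^{-2}$.

Identify $y\in\{1,\dots,k\}^{N_0}$ with the bundle containing copy $y_i$ of each item $i$. The square matrix $P(x,y)=p_x(y)$ has rank at most $\dim\mathcal P$.

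For a base bundle $S$, choose $x$ uniformly. Set $y_i=x_i$ for $i\in S$, and choose $y_i\ne x_i$ uniformly and independently otherwise. Let $f(S)=\mathbb E\,P(x,y)$. Then
$$f(S)\ge v^m(S)-\bar\pi^m,\qquad \sum_jf(S_j)\le\bar\pi^s\tag{6}$$
for every bidder $m$ and every list of at most $J$ disjoint bundles $S_j$. For the second inequality, use a common $x$. For each $i$, give distinct random worthless copies to the bundles that omit $i$. This is possible because there are $J$ such copies.

We next show that $f$ is close to a polynomial of low degree after smoothing. Let $E_0$ be the orthogonal projection of $\mathbb R^k$ onto constant vectors, and let $E_1=I-E_0$. The transition from $x_i$ to $y_i$ has matrix $E_0+E_1$ if $i\in S$, and $E_0-E_1/J$ otherwise. For a set $B$ of base items, let $E_B$ be the tensor product with $E_1$ in positions $B$ and $E_0$ elsewhere. Then
$$f(S)=\sum_B\omega_B(-1/J)^{|B\setminus S|},\qquad \omega_B=k^{-N_0}\operatorname{tr}(PE_B).$$
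The $E_B$ are mutually orthogonal projections summing to $I$, so every signed sum of them is an orthogonal matrix. Writing $\|\cdot\|_*$ for the trace norm, we get
$$\sum_B|\omega_B|\le k^{-N_0}\|P\|_*\le k^{-N_0}\sqrt{\operatorname{rank}P}\,\|P\|_F\le Je^{\eta d/2}.$$

Let $\Delta$ again contain each base item independently with probability $\eta$. Then
$$\mathbb E\,f(S\setminus\Delta)=\sum_B\omega_B\,(1-\eta-\eta/J)^{|B\cap S|}(-1/J)^{|B\setminus S|}.$$
The summand for $B$ has degree at most $|B|$ and absolute value at most $|\omega_B|e^{-\eta|B|}$. Let $q$ be the sum over $|B|\le d$. For large $J$, it differs from $\mathbb E\,f(S\setminus\Delta)$ by at most $Je^{-\eta d/2}\le J^{-2}$.

By (6), $q\ge-2J^{-2}\ge-1/J$, and the average of $q(T^m)$ is at least $(1-\eta)^2-2J^{-2}\ge1-5\eta$. Lemma 3.2 and the second inequality in (6) now give
$$\bar\pi^s\ge(1-8\eta)J-1/J>(1-9\eta)J,$$
a contradiction. $\square$

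**Derivation of (1).** By monotonicity, the negative edges at item $i$ have total absolute weight at most $w^m_i$. Let $v^m_+$ be $v^m$ with its negative edges removed. Then $v^m\le v^m_+\le2v^m$.

Apply Lemma 2.1 to the valuations $v^m_+$ with $r=2$, and add $1$ to each $c_i$. This gives $c_i\ge1$, $c(\mathcal N)\le5N$ and $v^m_+(S)\le c(S)$. Set $A^m_{ii}=w^m_i$, and $A^m_{ij}=a^m_{\{i,j\},i}$ for $j\ne i$. Set $\bar A^m_{ij}=|w^m_{ij}|/2$ on negative edges and $0$ elsewhere. These matrices have the stated properties. $\square$

**Proof of Lemma 3.3.** We use two results on quantum algorithms with membership queries to $S$.

- *Listing* (de Graaf and de Wolf, 2002, Lemma 2; see the appendix of de Wolf, 2008). Given a set $Y$ and $b\ge1$, one can find $S\cap Y$ with certainty using $O(\sqrt{b|Y|})$ queries, provided $|S\cap Y|\le b$.
- *Estimation* (Brassard et al., 2002, Theorem 12). Let $a$ be the mass of $S$ under a known distribution. With $O(T)$ queries one obtains an estimate with error $O(\sqrt a/T+1/T^2)$ with probability at least $2/3$. If $a=0$, the estimate is always $0$.

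We also use Bernstein's inequality in the following form. Nonnegative numbers with sum $Y$ are sampled independently, and $\hat Y$ is the inverse-probability estimate of $Y$. Suppose each number is either always sampled or contributes at most $\tau/\Lambda$ when sampled. Then
$$|\hat Y-Y|\le\xi(Y+\tau)\tag{7}$$
except with probability $2\exp(-\xi^2\Lambda/3)$.

For nonempty $S$, we have $c(S)/c(\mathcal N)\ge1/(5N)$. A median of repeated estimates therefore implements S1 with $O(\sqrt N\log(N/\eta))$ queries and failure probability at most $\eta/(80N)$. The empty bundle always receives output $0$.

Call a run *good* if S1 succeeds and all applications of (7) and all sample size bounds below hold. We analyze good runs first.

*Step 1: Accuracy of S2.* Fix a bidder and omit her index. Let $\alpha_j=\sum_{i\in S}A_{ij}$ and $\beta_j=\sum_{i\in S}\bar A_{ij}$. Then $\alpha(\mathcal N),\beta(\mathcal N)\le\sigma$ and $\beta_j\le c_j$. For every $X$,
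$$v(S)=\alpha(S)-\beta(S),\qquad v(S\cup X)\ge\alpha(S\cup X)-\beta(S).\tag{8}$$
The inequality holds because the node weights of $X\setminus S$ offset all new negative edges.

Apply (7) with $\tau=\sqrt\sigma$ to $\hat\alpha(Y)$ and $\hat\beta(Y)$, where $Y$ is $S$, $\mathcal N$ or a singleton. This is valid because row $i$ sums to at most $c_i$. Since $\sigma\ge1$ and $c_j\ge1$, we obtain
$$\hat\alpha(\mathcal N),\hat\beta(\mathcal N)\le2\sigma,\qquad |\hat\alpha(S)-\alpha(S)|,\ |\hat\beta(S)-\beta(S)|\le2\xi\sigma,\qquad \hat\beta_j\le2c_j\sqrt\sigma .$$
For critical $j$ we also obtain $\alpha_j\ge(1-2\xi)\hat\alpha_j$. Hence, by (8), every set $X$ of critical items satisfies
$$\hat\alpha(S)-\hat\beta(S)\ge v(S)-4\xi\sigma,\qquad \hat\alpha(S\cup X)-\hat\beta(S)\le v(S\cup X)+8\xi\sigma.\tag{9}$$

Now condition on $R$ and apply (7) with $\tau=2\sigma$ to the two sums over $S\cap R'$. This is valid because noncritical items have $\hat\alpha_j\le\sqrt\sigma$, and all items have $\hat\beta_j\le2c_j\sqrt\sigma$. The combined error is at most $8\xi\sigma$.

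*Step 2: The inspections.* The cap in S5 ensures that no $y^m$ increases. So for fixed $\theta$, the set of candidates can only shrink. When S4 fails, every candidate has open tokens of weight more than $\eta\sigma$ in $Z$, and S5 closes them. A bidder's total token weight is at most $2\sigma$. There are thus at most $2/\eta$ inspections per value of $\theta$, and at most $8/\eta^2$ in all.

By (7) with $\tau=\sigma$, each inspection has error at most $3\xi\sigma$ for each bidder. The cap cannot increase this error. If $O^m$ denotes the items of her open tokens, then at all times
$$\Big|y^m-\big(\hat\alpha^m(S\cup O^m)-\hat\beta^m(S)-\pi^m\big)\Big|\le(8+24/\eta^2)\,\xi\sigma.\tag{10}$$

*Step 3: The two guarantees.* Note that $(16+24/\eta^2)\xi\le\eta$. Initially $y^m\le3\sigma\le\theta$. The threshold falls only when there is no candidate, so $y^m\le\theta+\eta\sigma$ throughout. By (9) and (10), $y^m\ge v^m(S)-\pi^m-\eta\sigma$. Since $\sigma\le2c(S)$, part (i) follows.

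If $\theta>0$ is returned, the last execution of S4 recorded $g$ pairs. Each pair $(m,X)$ has $y^m\ge\theta$ and $\hat\alpha^m(O^m\setminus X)\le\eta\sigma$. By (9) and (10),
$$\theta\le v^m(S\cup X)-\pi^m+2\eta\sigma .$$
Token weights lie in $(1,20N]$, so each item has at most $K$ tokens. Each token enters $Z$ at most once. Under the uniform distribution on the recorded pairs, each item therefore belongs to $X$ with probability at most $K/g\le\eta\sigma/N$. This proves (ii).

*Step 4: Queries and failure probability.* The expected sizes of $R$ and $R'$ are at most $5\Lambda N/\sqrt\sigma$. Those of their intersections with $S$ are at most $\Lambda\sqrt\sigma$. Each bidder's tokens $(j,k)$ satisfy $\sum2^k\le4\sigma$. So an inspection samples at most $4\Lambda g\le8\Lambda KN/(\eta\sigma)$ tokens in expectation. Each of these bounds is at least $\Lambda$. By Chernoff's inequality, each size is at most twice its bound except with probability $e^{-\Lambda/3}$.

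Listing therefore takes $O(\Lambda\sqrt N)$ queries in S2. Since $|S|\le\sigma$, it takes $O(\sqrt{\Lambda KN/\eta})$ queries per inspection. The total is
$$O\big(\Lambda\sqrt N+\eta^{-2}\sqrt{\Lambda KN/\eta}\big)=O(\Lambda\sqrt N).$$
On any run, we return $0$ if this query budget or the bound on inspections would be exceeded. The output is always at most $(3+\eta)10N\le40N$.

We have used $O(MN+M/\eta^2)$ concentration bounds. Each concerns coins that are fresh given the earlier steps. For large $C$, a union bound shows that a run is good with probability at least $1-\eta/(40N)$. $\square$

**Proof of Theorem 3.2.** The probability of any outcome of a quantum algorithm with $T$ queries is a polynomial of degree at most $2T$ in the input bits (Beals et al., 2001). Hence the expected output $p_0(S)$ of the procedure has degree $O(\Lambda\sqrt N)$, and $p_0(\emptyset)=0$. Define
$$p(S)=p_0(S)+5\eta\,c(S).$$

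*Surpluses.* Let $S\ne\emptyset$. We have $v^m(S)-\pi^m\le5N$ and $c(S)\ge1$, and the output is nonnegative. Lemma 3.3(i) thus gives
$$p_0(S)\ge v^m(S)-\pi^m-4\eta c(S)-\eta\ge v^m(S)-\pi^m-5\eta c(S).$$
Therefore $\pi^m(p)\le\pi^m$ for all $m$.

*Revenue.* Let $S_1,S_2,\dots$ be the nonempty bundles of a feasible allocation. There are at most $N$ of them. Runs that are not good contribute at most $\eta$ to $p_0(S_k)$. So for each $k$ we can fix a good run whose output satisfies $\theta_k\ge p_0(S_k)-\eta$.

For each $k$ with $\theta_k>0$, independently draw $(m_k,X_k)$ as in Lemma 3.3(ii). Define
$$Y_k=S_k\cup X_k,\qquad Y_k'=Y_k\setminus\bigcup_{l\ne k}X_l .$$
The sets $Y_k'$ are pairwise disjoint, and there are at most $M$ of them. By the definition of $\pi^m$,
$$\sum_k\big(v^{m_k}(Y_k')-\pi^{m_k}\big)\le\sum_kp^*(Y_k')\le\pi^s(p^*).$$

Every item $j$ satisfies $\sum_l\Pr[j\in X_l]\le2\eta c(\mathcal N)/N\le10\eta$. Given $(m_k,X_k)$, each node or positive edge in $Y_k$ is therefore lost with probability at most $20\eta$. Losing negative edges only increases value. The expected loss in passing from $Y_k$ to $Y_k'$ is thus at most $20\eta\,v_+^{m_k}(Y_k)\le20\eta\,c(Y_k)$.

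Since $\sum_k\mathbb E\,c(Y_k)\le(1+10\eta)c(\mathcal N)\le10N$, the total expected loss is at most $200\eta N$. Lemma 3.3(ii) now yields
$$\sum_k\theta_k\le\pi^s(p^*)+200\eta N+20\eta N .$$
Adding $\eta+5\eta c(S_k)$ for each bundle gives
$$\sum_kp(S_k)\le\pi^s(p^*)+246\eta N\le\pi^s(p^*)+\varepsilon W^*.$$
Hence $U(p)\le U(p^*)+\varepsilon W^*$. For positive valuations, take $p^*=\max_mv^m$. $\square$

**Proof of Theorem 4.1.** *(i)* Let $q$ attain $\delta=\delta(r-1,d-1)\le1$, and take $a,c$ from Lemma 2.1. For $i\in B$, let $q_{B,i}(S)$ be $q$ evaluated at the membership indicators of $B\setminus\{i\}$, with any remaining arguments set to $1$. Define
$$p^m(S)=\sum_B\sum_{i\in B}a^m_{B,i}\,\mathbf 1[i\in S]\,q_{B,i}(S).$$
These prices have degree at most $d$ and satisfy
$$v^m(S)\le p^m(S)\le(1-\delta)v^m(S)+\delta c(S).$$
All surpluses are therefore zero, and $\pi^s(p)\le(1-\delta)W^*+\delta rW^*$.

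*(ii)* Let the items be the points of a projective plane of order $r-1$. For each line $L^m$ there is a bidder with value $1$ for bundles containing $L^m$, and $0$ otherwise. Any two lines meet, so $W^*=1$.

Given prices of degree at most $d$, let $q^m=p^m+\pi^m(p)$. Then $q^m\ge0$ and $q^m(L^m)\ge1$. Restrict $q^m$ to subsets of $L^m$, average it over permutations of $L^m$, and divide by $q^m(L^m)$. By the definition of $\delta(r,d)$, there is $k_m\ge1$ such that $q^m$ has mean at least $\delta(r,d)$ over the subsets of $L^m$ that omit exactly $k_m$ points.

Choose a point $i$ uniformly, and then one of the $r$ lines through it uniformly. Give that bidder her whole line. Give every other bidder whose line contains $i$ her line without $i$ and without $k_m-1$ further random points. The allocation is feasible, since these lines meet only at $i$.

Each bidder receives her whole line with probability $1/M$. With probability $(r-1)/M$ she is one of the other bidders through $i$, and the $k_m$ omitted points are then uniform. Hence
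$$U(p)\ge\mathbb E\sum_mq^m(S^m)\ge1+(r-1)\delta(r,d).$$

*(iii)* The function $\Gamma$ is nondecreasing in $r$, and there is $r'\le r$ with $r'-1$ prime and $r'=(1-o(1))r$. We can therefore use (ii) asymptotically for all $r$.

Nisan and Szegedy (1994) show that a univariate polynomial that lies in $[0,1]$ at $0,1,\dots,r$, and whose derivative has absolute value at least $b$ somewhere in $[0,r]$, has degree at least $\sqrt{br/(1+b)}$. Apply this to the symmetrization of a polynomial attaining $\delta(r,d)$, with $b=1-\delta(r,d)$. It gives $\delta(r,d)\ge1-2d^2/r$. Together with (i) and (ii), this proves the first claim.

Buhrman et al. (1999) show that approximating the AND of $r$ bits within error $\gamma\in[2^{-r},1/3]$ takes degree $\Theta(\sqrt{r\log(1/\gamma)})$; see also Theorem 1 of de Wolf (2008). A polynomial attaining $\delta(r,d)$ is such an approximation with error $\delta(r,d)$. Conversely, adding $\gamma$ to an approximation with error $\gamma$ and normalizing at the all-ones point gives $\delta(r,d)\le2\gamma$. Taking $\gamma$ of order $\varepsilon/r$ in (i) and (ii) proves the second claim. $\square$
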